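# Bandits with Knapsacks in Small Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much memory is needed to learn a stochastic bandit with $K$ arms whose pulls consume $d$ resources, each with budget $B$. We give an algorithm with the optimal regret
$$\widetilde O\Big(\sqrt{K\cdot \mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\Big)$$
that keeps statistics for only $\widetilde O(d)$ arms. It uses $\widetilde O(d^2)$ words in general, and $\widetilde O(d)$ words when consumptions are deterministic and known. The second bound is tight up to logarithmic factors. With $M\ll d$ bits and a long enough horizon $T$, every algorithm has regret $\widetilde\Omega(\sqrt{dKT/M})$ on instances where $\widetilde O(\sqrt{KT})$ is otherwise achievable. This holds even though any arm may be pulled at any time.

## 1 Introduction

In the *bandits with knapsacks* problem, each pull of one of $K$ arms yields a random reward and consumes random amounts of $d$ resources. Play ends when some resource exceeds its budget $B$. Badanidiyuru, Kleinberg and Slivkins (2018) introduced the model and determined its optimal regret. Their algorithms keep statistics for every arm, although $K$ is often far larger than $d$. In pricing with limited inventory, for example, an arm is a vector of prices, so $K$ is exponential in the number of products.

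Without resources, such a table is unnecessary. Liau, Price, Song and Yang (2018) came within a logarithmic factor of the regret of UCB using $O(1)$ words. They were motivated by a router that chooses among more strategies than it can track. They also conjectured that forgetting has a price, because the same arms must be explored repeatedly.

A router has capacities to respect, and capacities change the problem. The best policy is now a mixture of up to $d$ arms. An arm may be useless alone and essential in combination, and testing it spends resources that other arms need. We ask how much memory optimal regret requires in this setting.

**Our techniques.** Liau et al. compare each arm with one number, an estimate of the best mean. The analogue here is a vector of resource prices. The center-of-gravity method finds good prices after seeing $\widetilde O(d)$ underpriced arms. Searching all the arms for each of these would multiply the regret by $\sqrt d$.

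Our first idea is to avoid complete searches. We test random arms at random accuracies, and keep every arm found to be underpriced. The current prices may be wrong at every moment. However, each individual arm is caught before its accumulated underpricing becomes large, so the *average* prices are nearly correct.

Our second idea controls the resources spent on testing. We keep a log-concave distribution over prices, tilted by past consumption and truncated by the stored arms. A test ends when its cost under this distribution becomes large. One potential function then bounds the number of stored arms, and also shows that they can complete all the discarded tests to a near-optimal allocation.

A *record* consists of an arm, a number of pulls, an accuracy parameter, and the total reward and consumption of those pulls. Let OPT be the expected reward of the best policy that knows the distributions.

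**Theorem 1.1.** *For $d\le K$, there is an algorithm for bandits with knapsacks that stores $O(d\log (KT))$ records and has regret*
$$O\Big(\big(\sqrt{K\cdot\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B}\big)\log^3(KT)\Big).$$
*Including workspace, it uses $O(d^2\log(KT))$ words. If consumptions are deterministic and given in a read-only table, it uses $O(d\log(KT))$ words.*

Up to logarithms, this matches the lower bound of Badanidiyuru et al. for unlimited memory. For $d>K$, a full table already has fewer than $d$ rows.

With much less than $d$ memory, repeated exploration costs a polynomial factor. To show this, we build budgets that force the player to spell out, through its pull counts, a dense linear transform of what it has learned. We then prove a time–space tradeoff for that task under noisy observations.

**Theorem 1.2.** *Let $d$ be sufficiently large, $K\ge d$, $T\ge Kd^3$ and $1\le M\le d/\log^8 d$. There is a table of deterministic consumptions, with $B=T/2$, such that every algorithm with $M$ bits of memory has regret*
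$$\Omega\Big(\sqrt{dKT/M}\,\big/\log^7 d\Big)$$
*for some choice of reward distributions. The algorithm may depend on the table.*

For known consumptions, the memory needed for optimal regret is therefore $\widetilde\Theta(d)$. For unknown consumptions, a gap between $d$ and $d^2$ remains.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 gives the algorithm when the scale of OPT is known, and Section 5 removes this assumption. Section 6 proves the lower bound.

## 2 Related Works

Bandits with knapsacks have been solved by primal–dual methods (Badanidiyuru et al., 2018), by optimistic linear programs (Agrawal and Devanur, 2014), and by playing a Lagrangian game (Immorlica et al., 2022). All three use $\Omega(K)$ space. We know of no earlier algorithm with optimal regret and $o(K)$ space.

For unconstrained bandits, Chaudhuri and Kalyanakrishnan (2020) followed Liau et al. with distribution-free bounds. Agarwal, Khanna and Patil (2022) obtain regret $\widetilde O(\sqrt{KT})$ while storing $O(1)$ arms. Polynomial penalties for small memory appear when one also limits passes over the arms (Agarwal et al., 2022; He, Ye and Zhang, 2025) or batches (Huang et al., 2026). Theorem 1.2 imposes neither restriction. It does not decide the conjecture of Liau et al., which concerns the unconstrained problem.

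Our algorithm combines the center-of-gravity method (Levin, 1965; Newman, 1965) with continuous exponential weights (Cover, 1991). Rechecking arms at randomly chosen accuracies is used for non-stationary bandits by Auer, Gajane and Ortner (2019). Solving a linear program from a small set of sampled constraints goes back to Clarkson (1995). Assadi (2024) gives a streaming version that, like our analysis, bounds how often each constraint is violated.

Our lower bound follows the block method of Borodin and Cook (1982), which Abrahamson (1991) applied to matrix–vector products. Its supermartingale step is in the spirit of the direct product theorems of Drucker (2012).

## 3 Preliminary

**Notations.** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, and $e_j$ for the standard basis vectors. Vector inequalities are coordinatewise, and logarithms are natural. The relation $f\lesssim g$ means $f=O(g)$ with an absolute constant. A tilde, as in $\widetilde O$, hides powers of $\log(KT)$. We assume $K,T\ge2$ and put $L=\lceil C_0\log(KT)\rceil$ for a large constant $C_0$.

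A word has $\Theta(\log (KT))$ bits and holds one coordinate of an observation. The upper bound counts all workspace. In the lower bound, only the $M$ bits carried between pulls are counted, while the clock, a read-only random tape and computation are free. In both, the player is shown only the outcome of its latest pull. Any account of the remaining budgets must be kept in its own memory.

### 3.1 Problem Formulations

**Definition 3.1.** A pull of arm $a\in[K]$ returns an independent sample of a reward in $[0,1]$ and a consumption vector in $[0,1]^d$, with means $r_a$ and $c_a$. Every resource has budget $B\in[1,T]$. Resource 1 is time, of which each pull consumes $B/T$. Play ends when the player quits, or when a pull exceeds a budget. The reward of such a pull is not counted. The *regret* is OPT minus the player's expected total reward.

Define
$$\lambda^*=\min\{\|p\|_1:\ p\ge0,\ \langle p,c_a\rangle\ge r_a\text{ for all }a\},$$
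and let $p^*$ be a minimizer. Pricing only time shows that $\lambda^*\le T/B$. The expected reward of any policy is at most its expected consumption priced at $p^*$. Hence
$$\mathrm{OPT}\le (B+1)\lambda^*. \tag{1}$$

### 3.2 Concentration Inequalities

**Fact 3.2.** *Let $S_n$ be the sum of the first $n$ terms of an adapted sequence in $[0,1]$, and let $\bar S_n$ be the sum of their conditional means. For $0<\delta\le1/2$, with probability at least $1-2e^{-L/2}$,*
$$(1-\delta)S_n-L/\delta\le \bar S_n\le(1+\delta)S_n+L/\delta\qquad\text{for all }n.$$

This is Ville's inequality applied to the supermartingales $\exp(\delta S_n-(e^\delta-1)\bar S_n)$ and $\exp(-\delta S_n+(1-e^{-\delta})\bar S_n)$.

**Fact 3.3** (Lovász and Vempala, 2007, Section 5). *Let $Z$ be a nonconstant affine function of a random vector with a log-concave density. Then:*

1. *$\Pr[Z\le \mathbb EZ]\ge1/e$.*
2. *The density of $Z$ is at most $(\operatorname{Var}Z)^{-1/2}$.*
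3. *$\Pr[|Z|>u\sqrt{\mathbb EZ^2}]\le e^{1-u}$ for all $u\ge0$.*

## 4 CutAndKeep with a Known Bound on $\lambda^*$

In this section we are given $\lambda\ge\lambda^*$ and a target budget $b$. Put
$$G=1+2\lambda,\qquad \varepsilon=\sqrt{\frac{KG}{\lambda b}},\qquad \rho=L^2\varepsilon\lambda b=\frac{L^2KG}{\varepsilon}.$$

**Theorem 4.1.** *There is an absolute constant $C_1\ge2$ with the following property. Suppose that $d\le K$, $\lambda\ge\lambda^*$ and $\varepsilon\le1/16$, and that at least $b+C_1\rho/\lambda$ of each resource remains. Then, with probability at least $1-(KT)^{-2}$, Algorithm 1*

1. *stores at most $C_1dL$ records,*
2. *consumes at most $b+C_1\rho/\lambda$ of each resource, and*
3. *collects a total reward within $C_1\rho$ of $\lambda^*b$.*

The algorithm uses the parameters
$$N=\lceil K/\varepsilon\rceil,\qquad \eta=\frac{d\varepsilon}{480KGL},\qquad \beta_\delta=\frac{120GL}{\delta}.$$
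Accuracies $\delta$ range over the set $\mathcal S$ of powers of two in $[\varepsilon,1/16]$. Prices range over $\mathcal D=\{p\ge0:\|p\|_1\le2\lambda\}$. Note that $|\mathcal S|\le L$ and $\eta\beta_\delta\le1/4$.

Suppose that $n$ pulls of an arm, made at accuracy $\delta$, have total reward $\tilde r$ and total consumption $\tilde c$. We associate with this record the pessimistic totals $\hat r,\hat c$ and the net cost $Z$:
$$\hat r=(1-\delta)\tilde r-\frac L\delta,\qquad \hat c=(1+\delta)\tilde c+\frac L\delta\mathbf 1,\qquad Z(p)=\langle p,\hat c\rangle-\hat r .$$
The set of stored records is $\Pi$. It determines the polytope
$$Q=\{p\in\mathcal D: Z_i(p)\ge0\text{ for all }i\in\Pi\}.$$

---

**Algorithm 1.** CutAndKeep$(\lambda,b)$

Set $\Pi\leftarrow\emptyset$, $C\leftarrow0\in\mathbb R^d$ and $R\leftarrow0$.

**Exploration Phase.** For rounds $t=1,\dots,N$:

1. Let $\pi_t$ have density proportional to $\exp(-\eta\langle p,\frac{tb}N\mathbf 1-C\rangle)$ on $Q$.
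2. Draw $a\in[K]$ uniformly, and draw $\delta\in\mathcal S$ with probability proportional to $\delta$.
3. *Test* the arm. Start an empty record, and pull $a$ until $\sqrt{\mathbb E_{\pi_t}Z^2}\ge\beta_\delta$.
4. If $\mathbb E_{\pi_t}Z\le\beta_\delta/10$, add the record to $\Pi$. Quit if $|\Pi|>C_1dL$.
5. Set $C\leftarrow C+\tilde c$ and $R\leftarrow R+\tilde r$.

**Exploitation Phase.** Choose $m\in\{0,\dots,T\}^\Pi$ that maximizes, to within $1$,
$$F(m)=\sum_{i\in\Pi}\frac{m_i\hat r_i}{n_i}-2\lambda u(m),\qquad u(m)=\max_j\Big(C_j+\sum_{i\in\Pi}\frac{m_i\hat c_{i,j}}{n_i}-b\Big)_+ .$$
Pull the arm of each record $i$ exactly $m_i$ times.

---

The quantities in steps 3 and 4 need only be computed to within $\beta_\delta/100$, and the proofs allow for this error. Appendix A bounds the workspace.

Let $p_t\in Q$ be the mean of $\pi_t$. It is determined before $(a,\delta)$ is drawn. Each $\delta$ is drawn with probability between $8\delta$ and $16\delta$.

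**Definition 4.2.** Arm $a$ is *$\delta$-underpriced* in round $t$ if $\langle p_t,c_a\rangle<(1-10\delta)r_a$. Let $\xi$ be the event that all of the following hold.

1. In each test, the bounds of Fact 3.2 hold for the reward and for every resource, with that test's $\delta$.
2. They hold with parameter $\varepsilon$ for the sequence of all pulls, and for the sequence of exploitation pulls.
3. Each $\delta$ is drawn at most $32\delta N+L$ times.
4. For each $(a,\delta)$, if $a$ is $\delta$-underpriced in at least $\lceil KL/\delta\rceil$ rounds, then $(a,\delta)$ is drawn in more than $L$ of the first $\lceil KL/\delta\rceil$ such rounds.

Parts 3 and 4 are Chernoff bounds. For part 4, each round in question draws $(a,\delta)$ with conditional probability at least $8\delta/K$. A union bound gives $\Pr[\xi]\ge1-(KT)^{-2}$ when $C_0$ is large. We assume $\xi$ for the rest of the section. No implied constant below depends on $C_1$.

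**Lemma 4.3.** *Consider $n$ pulls in a test of $a$ at accuracy $\delta$. Put $h=\beta_\delta/40$ and $f(p)=(1+3\delta)\langle p,c_a\rangle-(1-2\delta)r_a$. Then $\hat r\le nr_a$, $\hat c\ge nc_a$, and for all $p\in\mathcal D$,*
$$n(\langle p,c_a\rangle-r_a)\le Z(p)\le nf(p)+h. \tag{2}$$
*In particular, $Q$ always contains $p^*+\frac12\mathcal D$.*

*Proof.* Part 1 of $\xi$ gives
$$(1-2\delta)nr_a-2L/\delta\le\hat r\le nr_a,\qquad nc_a\le\hat c\le(1+3\delta)nc_a+(3L/\delta)\mathbf 1.$$
Since $\|p\|_1\le2\lambda$ and $h=3GL/\delta$, this proves (2). Every $p\in p^*+\frac12\mathcal D$ lies in $\mathcal D$ and satisfies $p\ge p^*$, so the left side of (2) is nonnegative there. ∎

The next lemma says that a test tilts the price distribution only slightly, while a stored record removes a constant fraction of it.

**Lemma 4.4.** *Write $\beta=\beta_\delta$. Throughout the test in round $t$,*
$$\mathbb E_{\pi_t}[e^{\eta|Z|}-1]\le11\eta\beta.$$
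*If the record is stored, then $\Pr_{\pi_t}[Z<-\beta/10]\ge1/8$.*

*Proof.* The empty record has $|Z|\le GL/\delta$, and one pull changes $Z$ by at most $2G\le\beta/2$. The stopping rule therefore keeps $\sqrt{\mathbb EZ^2}\le2\beta$. With $\vartheta=2\eta\beta\le1/2$, Fact 3.3 gives
$$\mathbb E[e^{\eta|Z|}-1]\le\int_0^\infty\vartheta e^{\vartheta u}e^{1-u}\,du=\frac{e\vartheta}{1-\vartheta}\le11\eta\beta .$$

A stored record has $\sqrt{\mathbb EZ^2}\ge0.99\beta$ and $\mathbb EZ\le0.11\beta$. If $\mathbb EZ<-\beta/10$, the claim follows from part 1 of Fact 3.3. Otherwise the standard deviation of $Z$ is at least $0.98\beta$. Parts 1 and 2 then give probability at least $1/e-0.21/0.98>1/8$. ∎

We now show that the prices are nearly feasible on average.

**Lemma 4.5.** *For every round $t$, we have $\sum_{s\le t}\|p_s\|_1\ge\lambda^*\,(t-O(KL^2))$.*

*Proof.* Fix $(a,\delta)$, and take $f,h$ from Lemma 4.3. Call a round a *catch* if $a$ is $\delta$-underpriced and $(a,\delta)$ is drawn. In a catch at round $s$, we have $f(p_s)\le-5\delta r_a$. By (2), $\mathbb E_{\pi_s}Z=Z(p_s)\le h$, so the record is stored when the test ends.

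Suppose that one catch stored a record of $n$ pulls, and that a later catch, at round $s$, stores a record $Z'$ of $n'$ pulls. By (2), the first record forces $f\ge-h/n$ on the support of $\pi_s$. Evaluating at $p_s$ gives $5\delta r_a\le h/n$. On that support, therefore,
$$(1+3\delta)(\langle p,c_a\rangle-r_a)=f(p)-5\delta r_a\ge-2h/n .$$
By (2) again, $Z'\ge-2hn'/n$ there. Lemma 4.4 says that $Z'<-4h$ somewhere on the support. Hence $n'>2n$.

No test has more than $T+1$ pulls. Even counting an unfinished one, there are thus at most $L$ catches. By part 4 of $\xi$, arm $a$ is $\delta$-underpriced in at most $KL/\delta$ rounds.

For $r_a>0$, let $v_s=(1-\langle p_s,c_a\rangle/r_a)_+\le 1$. Either $v_s\le20\varepsilon$, or $10\delta<v_s\le20\delta$ for some $\delta\in\mathcal S$. Consequently
$$\sum_{s\le t}v_s\le 20\varepsilon N+\sum_{\delta\in\mathcal S}20\delta\cdot\frac{KL}\delta=:V\lesssim KL^2.$$
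So $\langle\sum_{s\le t}p_s,c_a\rangle\ge(t-V)r_a$ for every arm. The lemma follows from the definition of $\lambda^*$. ∎

In round $t$, define
$$E(p)=\Big\langle p,\frac{tb}N\mathbf 1-C\Big\rangle+R .$$
In the middle of a test, we include its pulls so far in $C$ and $R$.

**Lemma 4.6.** *After every pull of round $t$, and at the end of that round, every $p\in Q$ satisfies*
$$E(p)\ge\frac{tb}N\lambda^*+\frac{|\Pi|}{8\eta}-O(\rho). \tag{3}$$

*Proof.* Consider the potential
$$\Phi=-\frac1\eta\log\Big(\frac1{\operatorname{vol}\mathcal D}\int_Qe^{-\eta E(p)}dp\Big),$$
which is initially zero. Advancing the round counter to $s$ changes it by
$$\frac1\eta\log\mathbb E_{\pi_s}e^{\eta b\|p\|_1/N}\ge\frac bN\|p_s\|_1,$$
by Jensen's inequality.

The test then subtracts $\langle p,\tilde c\rangle-\tilde r\le Z(p)$ from $E(p)$. If the record is unfinished or discarded, Lemma 4.4 shows that the integral is multiplied by at most $1+11\eta\beta_\delta$. If it is stored, the factor is at most
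$$\mathbb E_{\pi_s}\big[e^{\eta Z}\,1\{Z\ge0\}\big]\le 1-\tfrac18+11\eta\beta_\delta.$$

By part 3 of $\xi$, the sum of $\beta_\delta$ over all tests is $O(NGL^2+GL^2/\varepsilon)=O(\rho)$. Also $(b/N)\lambda^*KL^2\le\rho$. Lemma 4.5 now shows that $\Phi$ is at least the right side of (3).

It remains to compare $\Phi$ with $E(p)$. The function $E$ varies by at most $6\lambda T$ on $\mathcal D$. With $\zeta=1/(6T)$, it is therefore at most $E(p)+\lambda$ on the set $(1-\zeta)p+\zeta Q\subseteq Q$. By Lemma 4.3, this set has volume at least $(\zeta/2)^d\operatorname{vol}\mathcal D$. Thus
$$\Phi\le E(p)+\lambda+\frac{d\log(12T)}{\eta}=E(p)+O(\rho).\qquad∎$$

*Proof of Theorem 4.1.* Part 2 of $\xi$ and the inequalities $r_a\le\langle p^*,c_a\rangle$ give, at all times,
$$R-\langle p^*,C\rangle\le3\varepsilon\lambda\|C\|_\infty+O(\rho). \tag{4}$$

Apply (3) at $p^*+\lambda e_j\in Q$, where $C_j=\|C\|_\infty$. Together with (4), this gives $(1-3\varepsilon)\lambda\|C\|_\infty\le\lambda b+O(\rho)$. Hence, after every exploration pull,
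$$\|C\|_\infty\le b+O(\rho/\lambda),\qquad R-\langle p^*,C\rangle\le O(\rho). \tag{5}$$
For large $C_1$, no budget is exceeded during exploration. Since time is a resource, every test ends.

Next apply (3) at $p^*$. By (5), $|\Pi|\lesssim\eta\rho\lesssim dL$. This proves the first claim, and shows that the algorithm does not quit.

At the end of round $N$, linear programming duality and (3) give
$$R+\max_{m\in\mathbb R_+^\Pi}F(m)=\min_{p\in Q}E(p)\ge\lambda^*b-O(\rho).$$
On the other hand, $\hat r_i\le\langle p^*,\hat c_i\rangle$ for every record. So for every $m\ge0$,
$$R+F(m)\le R-\langle p^*,C\rangle+\lambda^*(b+u(m))-2\lambda u(m)\le\lambda^*b+O(\rho)-\lambda u(m).$$
Thus every $m$ that is within $O(\rho)$ of maximizing $F$ has $u(m)\lesssim\rho/\lambda$.

For a real maximizer, the time resource then gives $m_i\le T$. Rounding it down loses at most $|\Pi|\lesssim\rho$. The integer vector chosen by the algorithm therefore satisfies
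$$R+F(m)\ge\lambda^*b-O(\rho),\qquad u(m)\lesssim\rho/\lambda.$$

By Lemma 4.3, the records underestimate mean rewards and overestimate mean consumptions. Part 2 of $\xi$, applied to the exploitation pulls, now shows that total consumption is at most $b+O(\rho/\lambda)$ and total reward is at least $\lambda^*b-O(\rho)$. Finally, (4) also holds for the totals of the whole call, which bounds the reward by $\lambda^*b+O(\rho)$. ∎

## 5 Unknown OPT

Theorem 4.1 bounds the reward from both sides. Short calls can therefore be used to locate $\lambda^*$.

**Theorem 5.1** (Restatement of Theorem 1.1). *For $d\le K$, Algorithm 2 stores $O(dL)$ records and has regret $O\big(L^3(\sqrt{K\cdot\mathrm{OPT}}+\mathrm{OPT}\sqrt{K/B})\big)$. It uses $O(d^2L)$ words, or $O(dL)$ words when consumptions are deterministic and known.*

---

**Algorithm 2.** CutAndKeep with unknown OPT

1. Set $\lambda\leftarrow T/B$.
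2. Call CutAndKeep$(\lambda,b)$ with $b=(8C_1L^2)^2K(1+2\lambda)/\lambda$. If its reward is at most $3\lambda b/8$, halve $\lambda$ and repeat this step.
3. Let $B'$ be the smallest remaining budget, and let $\varepsilon'=\sqrt{2K(1+2\lambda)/(\lambda B')}$. Call CutAndKeep$(\lambda,(1-C_1L^2\varepsilon')B')$.

Quit before any call that has $b\le0$ or violates the conditions of Theorem 4.1 on $\varepsilon$ and the remaining budgets.

---

*Proof.* We may assume $\lambda^*>0$. Let $\varepsilon_*=\sqrt{K/B}+\sqrt{K/(\lambda^*B)}$. By (1), it suffices to bound the regret by $O(L^3\varepsilon_*\,\mathrm{OPT})$. This is trivial unless $L^3\varepsilon_*$ is below a small constant, which we now assume. In particular, $\lambda^*\ge1/B$.

Suppose that all calls succeed. In step 2 we have $C_1\rho=\lambda b/8$. A reward of at most $3\lambda b/8$ thus implies $\lambda^*\le\lambda/2$, and a larger reward implies $\lambda^*>\lambda/4$. So $\lambda\ge\lambda^*$ throughout, and step 2 ends with $\lambda<4\lambda^*$ after at most $\log_2T+1$ calls.

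Together these calls consume $O(L^5\varepsilon_*^2B)=O(L^2\varepsilon_*B)$ of each resource. This is a small fraction of $B$, so their budget conditions hold.

In step 3 we have $\varepsilon'\lesssim\varepsilon_*$. Hence $b\ge B'/2$ and $\varepsilon\le\varepsilon'$, and so $b+C_1\rho/\lambda=(1+C_1L^2\varepsilon)b\le B'$. By Theorem 4.1, the last call collects at least
$$(1-O(L^2\varepsilon_*))\lambda^*B\ge(1-O(L^2\varepsilon_*))\,\mathrm{OPT}.$$
Some call fails with probability $O(1/T)=O(\varepsilon_*)$, which proves the regret bound.

Records are erased between calls. A record takes $O(d)$ words. With known deterministic consumptions it takes $O(1)$ words, since $\tilde c=nc_a$. Appendix A shows that $O(dL)$ further words suffice. ∎

## 6 Lower Bound

**Theorem 6.1** (Restatement of Theorem 1.2). *Let $d$ be sufficiently large, $K\ge d$, $T\ge Kd^3$ and $1\le M\le d/\log^8d$. For some known deterministic consumptions with $B=T/2$, every $M$-bit algorithm has worst-case regret $\Omega(\sqrt{dKT/M}/\log^7d)$.*

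For a small constant $c_0>0$, put
$$n=\Big\lfloor\frac{d-1}6\Big\rfloor,\quad m=\Big\lfloor\frac K{4n}\Big\rfloor,\quad \ell=\log n,\quad \alpha=\frac1{2\sqrt\ell},\quad\tau=\frac T{2n},$$
$$\theta=\frac{c_0}{\ell^3},\quad s=\Big\lceil\frac{M+2\ell}\theta\Big\rceil,\quad P=\Big\lfloor\frac ns\Big\rfloor,\quad \gamma=\sqrt{\frac{\theta^3nmP}{2T}}.$$
We have $K/8\le nm\le K/4$ and $s\lesssim M\ell^4$. For large $d$, the hypotheses give
$$\nu:=\frac{8s\ell}{\theta n}\le1,\qquad \gamma n\le\alpha\le\frac18,\qquad \gamma T\gtrsim\frac{\sqrt{dKT/M}}{\ell^7},\qquad n=o(\gamma T). \tag{6}$$

Let $\mathcal Y$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $s$ nonzero entries. Then $|\mathcal Y|\le(2n)^s$.

**Lemma 6.2.** *There is a matrix $A\in\{\pm n^{-1/2}\}^{n\times n}$ with operator norm $O(1)$ such that, for every $y\in\mathcal Y$, the vector $g=A^\top y$ satisfies*
$$\sum_{i:\,g_i^2>8s\ell/n}g_i^2\le\frac{8s^2\ell}n .$$

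*Proof.* Choose the signs independently. The norm bound holds with probability $1-o(1)$ (Vershynin, 2018, Theorem 4.4.5).

For fixed $y$, the variables $X_i=g_i\sqrt{n/s}$ are independent and $1$-subgaussian, so $\mathbb Ee^{3X_i^2/8}\le2$. Let $Y_i=X_i^2\,1\{X_i^2>8\ell\}$. Then $\mathbb Ee^{Y_i/4}\le1+2/n$, and hence $\Pr[\sum_iY_i>8s\ell]\le e^{2-2s\ell}$. A union bound over $\mathcal Y$ completes the proof. ∎

**The instance.** There are $n$ groups of *input arms*. Each group has $m$ arms of sign $+1$ and $m$ of sign $-1$. In each group $i$, one *special* arm is chosen uniformly and independently, and we write $z_i$ for its sign. Special arms have Bernoulli rewards with mean $\frac12+\gamma$. The other input arms have Bernoulli rewards with mean $\frac12$.

There are also $2n$ *output arms* $(j,\sigma)\in[n]\times\{\pm1\}$, each with constant reward $\frac12$. All remaining arms are idle: they give no reward and consume only time.

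Each non-idle arm has a vector $\phi\in[-1,1]^{3n}$:
$$\phi=\begin{cases}\big(e_i-\frac{\mathbf 1}{2n},\ -\frac{\mathbf 1}{2n},\ -\alpha\sigma Ae_i\big)&\text{for an input arm of group $i$ and sign $\sigma$},\\[2pt] \big(-\frac{\mathbf 1}{2n},\ e_j-\frac{\mathbf 1}{2n},\ \sigma e_j\big)&\text{for the output arm }(j,\sigma).\end{cases}$$
For each $k\in[3n]$ there are two resources, of which the arm consumes $(1+\phi_k)/2$ and $(1-\phi_k)/2$. With time, this makes $6n+1\le d$ resources. The consumptions do not depend on which arms are special.

Call $z$ *typical* if $\|Az\|_\infty\le1/\alpha$ and $\|Az\|_2^2\ge n/2$. The first condition fails with probability at most $2/n$, by Hoeffding's inequality. The second fails with probability $O(1/n)$, since $\|Az\|_2^2$ has mean $n$ and variance at most $2\|A^\top A\|_F^2=O(n)$.

For typical $z$, pull each special arm $\tau$ times and each output arm $(j,\sigma)$ exactly $\tau(1+\sigma\alpha(Az)_j)/2$ times. This makes $T$ pulls whose vectors $\phi$ sum to zero, so it meets all budgets. Rounding the counts down gives
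$$\mathrm{OPT}\ge(1+\gamma)T/2-3n. \tag{7}$$

Fix an algorithm and its random tape. For the analysis, let it continue for all $T$ steps even after a budget is exceeded, and treat quitting as idling. Over these $T$ steps, let $w_j$ be the number of pulls of $(j,+1)$ and $(j,-1)$ together. Let $y_j$ be the first count minus the second. Let $\Psi$ be $(1+\gamma)T/2$ minus the sum of the mean rewards of the pulls that are counted.

We first show that low regret forces $y$ to correlate with $Az$.

**Lemma 6.3.** *Always $\Psi\ge0$. There is a constant $c_1>0$ such that, if $z$ is typical and $\Psi\le c_1\gamma T$, then $\|w\|_\infty\le2\tau$ and $\langle y,Az\rangle\ge\alpha\tau n/4$.*

*Proof.* Let $T-J$ be the number of counted non-idle pulls. The budgets force the vectors $\phi$ of these pulls to sum to at most $J$ in the $\infty$-norm. Over all non-idle pulls, the bound is $2J$.

Let $u_i$ be the number of pulls in input group $i$, and let $x_i$ be the sum of their signs. Reading off the three parts of $\phi$ gives
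$$\tau-3J\le u_i\le\tau+2J,\qquad w_j\le\tau+2J,\qquad\|y-\alpha Ax\|_\infty\le2J.$$

Let $q_i$ count the pulls of non-special arms in group $i$, and let $q=\sum_iq_i$. Special arms are pulled at most $T/2+2nJ-q$ times. By (6),
$$\Psi\ge J/2-2\gamma nJ+\gamma q\ge J/4+\gamma q\ge0.$$

Now suppose $\Psi\le c_1\gamma T$. Then $J\le8c_1\alpha\tau$ and $q\le2c_1n\tau$. For small $c_1$, we get $u_i,w_j\le2\tau$, and so $\sum_iq_i^2\le4c_1n\tau^2$.

Since $|x_i-\tau z_i|\le2q_i+3J$, we have $\|x-\tau z\|_2\lesssim\tau\sqrt{c_1n}$. It follows that $\|y-\alpha\tau Az\|_2\lesssim\alpha\tau\sqrt{c_1n}$, which is at most $\alpha\tau\sqrt n/4$ for small $c_1$. Therefore
$$\langle y,Az\rangle\ge\alpha\tau\|Az\|_2\big(\|Az\|_2-\sqrt n/4\big)\ge\alpha\tau n/4.\qquad∎$$

A short run that starts without information about the special arms cannot produce such a correlation.

**Lemma 6.4.** *Consider a deterministic strategy that makes at most $\theta^3nm/\gamma^2$ pulls, and let $y\in\mathbb R^n$ be any function of its observations. With probability at least $1-2e^{-\theta s}$ over the special arms and the rewards,*
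$$\langle y,Az\rangle\lesssim\sqrt\theta\,\ell\,\big(\|y\|_1+s\|y\|_\infty\big).$$
*The implied constant does not depend on $c_0$.*

*Proof.* Given the observations, the groups remain independent. The posterior mean $v_i$ of $z_i$ depends only on the history of group $i$. We bound $\langle y,A(z-v)\rangle$ and $\langle y,Av\rangle$ separately.

By Hoeffding's inequality conditional on the observations, with probability at least $1-e^{-\theta s}$,
$$\langle y,A(z-v)\rangle\le\|A^\top y\|_2\sqrt{2\theta s}\lesssim\sqrt\theta\,\big(\|y\|_1+s\|y\|_\infty\big). \tag{8}$$

For the other term, fix $y'\in\mathcal Y$, and put $g=A^\top y'$ and $\kappa=g/\sqrt\theta$. Let $N_i$ be the number of pulls in group $i$, and let $N_0=\lfloor\theta^2m/\gamma^2\rfloor$. At most $\theta n$ groups have $N_i>N_0$. Hence
$$e^{\langle\kappa,v\rangle}\le e^{\nu\theta n/2}\prod_i\psi_i,\qquad\text{where }\psi_i=\exp\Big(\kappa_iv_i-\frac\nu2\,1\{N_i>N_0\}\Big).$$

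*Reduction to one group.* For a history of group $i$, let $W_i$ be the largest conditional expectation of $\psi_i$ over all ways of continuing within that group, with at most $T$ pulls in total. A pull in group $i$ changes only $W_i$, and does not increase it in conditional expectation. So $\prod_iW_i$ is a supermartingale. Since $W_i\ge\psi_i$,
$$\mathbb E\prod_i\psi_i\le\prod_i\sup\mathbb E\psi_i,$$
where each supremum is over deterministic strategies for one group.

*One group.* By Jensen's inequality, we always have $\mathbb E\psi_i\le\mathbb Ee^{\kappa_iz_i}\le e^{\kappa_i^2/2}$.

Now suppose $\kappa_i^2\le\nu$. Let $v'$ be the posterior mean after $\min(N_i,N_0)$ pulls. At that point it is determined whether $N_i>N_0$. If so, Hoeffding's lemma bounds the conditional expectation of $e^{\kappa_i(v_i-v')}$ by $e^{\nu/2}$. If not, $v_i=v'$. As $\mathbb Ev'=0$ and $|\kappa_i|\le1$,
$$\mathbb E\psi_i\le\mathbb Ee^{\kappa_iv'}\le1+\kappa_i^2\,\mathbb E|v'|.$$

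Let $\mathbb P_a$ be the law of this truncated history when arm $a$ is special, and let $\mathbb P_0$ be its law when no arm is special. The quantity $\mathbb E|v'|$ is the total variation distance between the laws given $z_i=1$ and given $z_i=-1$. One pull of $a$ contributes at most $4\gamma^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)$. The triangle, Pinsker and Jensen inequalities give
$$\mathbb E|v'|\le\frac2{2m}\sum_a\mathrm{TV}(\mathbb P_0,\mathbb P_a)\le2\sqrt{\frac{2\gamma^2N_0}{2m}}\le2\theta .$$

*Combining the groups.* The condition $\kappa_i^2>\nu$ is the same as $g_i^2>8s\ell/n$. By Lemma 6.2 and (6),
$$\log\mathbb Ee^{\langle\kappa,v\rangle}\le4s\ell+2\|g\|_2^2+\frac{4s^2\ell}{\theta n}\lesssim s\ell.$$
Markov's inequality and a union bound show that, with probability at least $1-e^{-s}$, we have $\langle y',Av\rangle\lesssim\sqrt\theta\,s\ell$ for all $y'\in\mathcal Y$.

Every $y\in\mathbb R^n$ is $\max(\|y\|_\infty,\|y\|_1/s)$ times a convex combination of elements of $\mathcal Y$. This bounds $\langle y,Av\rangle$, and adding (8) proves the lemma. ∎

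*Proof of Theorem 6.1.* Divide the $T$ steps into $P$ blocks, each of length at most $2T/P=\theta^3nm/\gamma^2$. Draw in advance the reward of every arm at every step. A block and a memory state at its start then define a strategy as in Lemma 6.4, whether or not the algorithm reaches that state. Apply the lemma to each of these strategies and its signed output counts. The probability that any of them fails is at most
$$P\cdot2^M\cdot2e^{-\theta s}\le2/n.$$

Suppose that none fails and that $z$ is typical. Write $y=\sum_{k\le P}y^{(k)}$, where $y^{(k)}$ is the contribution of block $k$ in the actual run. If $\Psi\le c_1\gamma T$, then $\|w\|_\infty\le2\tau$ by Lemma 6.3, and so
$$\langle y,Az\rangle\lesssim\sqrt\theta\,\ell\sum_{k\le P}\big(\|y^{(k)}\|_1+s\|y^{(k)}\|_\infty\big)\le4\sqrt\theta\,\ell\,\tau n=8\sqrt{c_0}\,\alpha\tau n.$$
For small $c_0$, this contradicts the correlation guaranteed by Lemma 6.3.

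Thus, with probability $1-O(1/n)$, the vector $z$ is typical and $\Psi>c_1\gamma T$. This holds for every random tape, and $\Psi\ge0$ always. Averaging over the tape, some choice of special arms with typical $z$ has $\mathbb E\Psi\ge c_1\gamma T/2$.

Consumptions are deterministic, so the expected reward on this instance is exactly $(1+\gamma)T/2-\mathbb E\Psi$. By (7), the regret is at least $c_1\gamma T/2-3n$. The theorem follows from (6). ∎

## 7 Conclusion

Up to logarithmic factors, the memory needed for bandits with knapsacks is governed by the number of resources alone. Records of $\widetilde O(d)$ arms give the optimal regret for every budget. With $M\ll d$ bits, the regret grows by a factor $\widetilde\Omega(\sqrt{d/M})$. This settles the memory threshold for known consumptions. For unknown consumptions, we have not determined whether $\widetilde O(d^2)$ words can be reduced to $\widetilde O(d)$. We also leave open the exact regret below the threshold.

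## Appendix A: Workspace

Theorem 1.1 concerns space, and the implementation below takes time exponential in $d$. All parameters and totals are kept to precision $1/\mathrm{poly}(KT)$.

Steps 3 and 4 of Algorithm 1 need the integrals of $e^{-\eta E}$, $Ze^{-\eta E}$ and $Z^2e^{-\eta E}$ over $Q$, where $E$ is taken at the start of the test. On $\xi$, the polytope $Q$ contains a ball of radius $\lambda/(2d)$, by Lemma 4.3.

Take a grid of mesh $\omega\lambda/(2d^2)$. The union of the cells whose centers lie in $Q$ is sandwiched between the dilations of $Q$ by $1-\omega$ and $1+\omega$ about the center of that ball. As functions of $p/\lambda$, both $\eta E$ and $Z/\beta_\delta$ have size and Lipschitz constant $\mathrm{poly}(KT)$. For $\omega=1/\mathrm{poly}(KT)$, Riemann sums therefore give both required quantities to within $\beta_\delta/100$.

A grid point takes $O(d)$ words, and membership in $Q$ is checked one record at a time. There are $e^{O(dL)}$ grid points, so floating-point sums with $O(dL)$ bits are accurate enough. The exploitation phase enumerates $m\in\{0,\dots,T\}^\Pi$ in $O(dL)$ words. These space bounds hold whether or not $\xi$ occurs. If no grid point lies in $Q$, the algorithm quits.

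## References

- K. Abrahamson. Time-space tradeoffs for algebraic problems on general sequential machines. *JCSS*, 1991.
- A. Agarwal, S. Khanna and P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. *COLT*, 2022.
- S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. *EC*, 2014.
- S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. *SOSA*, 2024.
- P. Auer, P. Gajane and R. Ortner. Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*, 2019.
- A. Badanidiyuru, R. Kleinberg and A. Slivkins. Bandits with knapsacks. *JACM*, 2018.
- A. Borodin and S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. *SIAM J. Computing*, 1982.
- A. Roy Chaudhuri and S. Kalyanakrishnan. Regret minimisation in multi-armed bandits using bounded arm memory. *AAAI*, 2020.
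- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*, 1995.
- T. Cover. Universal portfolios. *Mathematical Finance*, 1991.
- A. Drucker. Improved direct product theorems for randomized query complexity. *Computational Complexity*, 2012.
- Y. He, Z. Ye and C. Zhang. Understanding memory-regret trade-off for streaming stochastic multi-armed bandits. *SODA*, 2025.
- R. Huang, Z. Lyu, X. Zhu and Z. Huang. Few batches or little memory, but not both: simultaneous space and adaptivity constraints in stochastic bandits. arXiv:2603.13742, 2026.
- N. Immorlica, K. A. Sankararaman, R. Schapire and A. Slivkins. Adversarial bandits with knapsacks. *JACM*, 2022.
- A. Yu. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 1965.
- D. Liau, E. Price, Z. Song and G. Yang. Stochastic multi-armed bandits in constant space. *AISTATS*, 2018.
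- L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms*, 2007.
- D. J. Newman. Location of the maximum on unimodal surfaces. *JACM*, 1965.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
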